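\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\cone}{\mathcal{K}_{\gamma}}
\newcommand{\lam}{\lambda_{\Sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Exponential Limit for Flexible Load Balancing
in Many-Server Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives an elementary proof of a theorem of Zhou and Shroff~\cite{ZS} on discrete-time load balancing. There are $N$ servers with bounded service, arrival batches have size $O(N)$, the capacity is of order $N$, and the spare capacity is $N^{1-\alpha}$ with $\alpha>1$. The policy belongs to their flexible class $\Pi_1$, with both parameters of the class at least of order $1/N$. (i) If the variances of the total arrivals and service are proportional to $N$, the steady-state total queue length times $N^{-\alpha}$ is within Wasserstein distance $O(N^{3-\alpha}\log N)$ of an exponential law. (ii) If they are proportional to $N^2$, the total queue length times $N^{-\alpha-1}$ is within $O(N^{2-\alpha}\log N)$ of an exponential law. These bounds imply those of~\cite{ZS} and lower both thresholds on $\alpha$ by one. The proof reduces the distance to a first moment and bounds that moment with one convex Lyapunov function. It uses neither Stein's method nor a state-space collapse theorem.
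\end{abstract}

\section{Introduction}
Data centers spread incoming work over many servers, and the rule used to do so determines the delay. We study the standard model in which one dispatcher feeds $N$ parallel queues in discrete time. In the many-server heavy-traffic regime, $N$ grows while the total service rate exceeds the arrival rate by only $N^{1-\alpha}$.

The behavior of such systems depends on $\alpha$. For continuous-time models, see~\cite{LY} when $\alpha<\frac12$, \cite{B,EG} when $\alpha=\frac12$, \cite{GW} when $\alpha=1$, and~\cite{You} when $\frac12\le\alpha\le1$. For every $\alpha>1$, Join-the-Shortest-Queue (JSQ) with Poisson arrivals and identical exponential servers has an exponential limit~\cite{JHM}. In the discrete-time model, a whole batch of order $N$ tasks joins a single queue. There, Hurtado-Lange and Maguluri~\cite{HM} obtained the exponential limit for JSQ when $\alpha>4$, with Wasserstein rate $O(N^{4-\alpha}\log N)$. Zhou and Shroff~\cite[Theorem~1]{ZS} treated the class $\Pi_1$ of~\cite{ZTS}, which allows heterogeneous servers and arbitrary routing inside a cone. For every $r\ge2$, their rates are
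\begin{equation}\label{eq:old}
O\bigl(N^{4-\alpha+\frac{\alpha-1}{r}}\bigr)
\qquad\text{and}\qquad
O\bigl(N^{3-\alpha+\frac{\alpha-1}{r}}\bigr)
\end{equation}
for variances proportional to $N$ and to $N^2$, respectively.

The proof of~\eqref{eq:old} has four parts. Stability with finite moments is taken from~\cite{ZTS}, where it is proved through fluid limits. Moment bounds on the distance to the cone, that is, state-space collapse, also come from~\cite{ZTS}. The Stein equation and gradient bounds of~\cite{ZSstein} reduce the problem to a product of queue length and unused service. Finally, H\"older's inequality bounds that product. The two proofs in~\cite{HM} also rest on state-space collapse. We replace all four parts by two short lemmas.

First, under any policy, the Wasserstein distance to the exponential law is the difference of the means, up to an additive $O(N)$ before scaling. The reason is that the total queue length, slightly shifted, stochastically dominates an exponential variable with almost the right mean. So only an upper bound on the first moment is needed.

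Second, for policies in $\Pi_1$, one drift inequality gives that upper bound, and it also gives stability. The Lyapunov function is convex and decreases in the direction of every empty queue. Unused service can then only lower it, and never has to be estimated. The only result we quote is Foster's criterion, and only for the existence of a steady state.

The ingredients have precedents. The exponential lower bound is of the kind proved by Kingman~\cite{K} for a single queue, also by a comparison argument. Lower bounds by resource pooling appear in~\cite{ES} and, for tails under JSQ, in~\cite{JHM}. The squared total queue length is the test function of~\cite{ES}. Sums of exponentials serve as potentials in~\cite{PTW,JHM}, and we use the sign pattern of $\Pi_1$ in the spirit of~\cite{ZTS}. Meyn~\cite{M} perturbs a Lyapunov function to control its derivatives at empty buffers, in order to design scheduling policies with logarithmic regret. The contribution here is the particular function~\eqref{eq:V}, together with the reduction that turns its drift bound into the full distributional theorem.

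\section{System model and preliminaries}
There are $N\ge2$ servers with infinite buffers, and $\Q(t)$ is the vector of queue lengths at the start of slot $t$. In that slot, $A_\Sigma(t)\in\{0,\dots,A_{max}\}$ tasks arrive, and server $n$ offers $S_n(t)\in\{0,\dots,S_{max}\}$ units of service. The arrivals and the service vector are independent of each other and of the past, and their laws do not depend on $t$. The arrivals have mean $\lam$ and variance $\sigma_\Sigma^2$, and equal zero with positive probability. Server $n$ has mean rate $\mu_n>0$, and $S_\Sigma(t)=\sum_nS_n(t)$ has mean $\mu_\Sigma$ and variance $\nu_\Sigma^2$. Independence across servers, which is assumed in~\cite{ZS}, is not needed.

At the start of the slot, the dispatcher ranks the queues from shortest to longest, breaking ties in any way, and chooses a probability vector $(P_1(t),\dots,P_N(t))$. Let $\mathcal F_t$ be the history up to and including these choices. The batch joins the queue of rank $n$ with probability $P_n(t)$, independently of its size and of the service. The \emph{dispatching preference} compares this with proportional random routing:
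\[
\Delta_n(t)=P_n(t)-\mu_{(n)}/\mu_\Sigma ,
\]
where $\mu_{(n)}$ is the rate of the server of rank $n$. Note that $\sum_n\Delta_n(t)=0$.

Let $A_n(t)$ be the number of tasks sent to queue $n$, and put $\xi_n(t)=A_n(t)-S_n(t)$. Then $Q_n(t+1)=\max(Q_n(t)+\xi_n(t),0)$. In terms of the unused service $\U(t)$,
\begin{equation}\label{eq:dyn}
\Q(t+1)=\Q(t)+\bxi(t)+\U(t),\qquad U_n(t)\ge0,\qquad U_n(t)\,Q_n(t+1)=0 .
\end{equation}

A \emph{steady state} is a version of the system in which the law of $\Q(t)$ does not depend on $t$. We write $\Tb$ for its total queue length. A policy is \emph{Markovian} if its choices are a fixed, possibly randomized, function of $\Q(t)$, as in~\cite{ZTS}. Throughout,
\[
\epsilon=\mu_\Sigma-\lam>0,\qquad
m=\frac{\sigma_\Sigma^2+\nu_\Sigma^2}{2\epsilon},\qquad
B=A_{max}+NS_{max}.
\]
The net input $X=A_\Sigma(t)-S_\Sigma(t)=\sum_n\xi_n(t)$ is independent of $\mathcal F_t$, and
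\begin{equation}\label{eq:X}
\E X=-\epsilon,\qquad \E X^2=2\epsilon m+\epsilon^2,\qquad |X|\le\sum_n|\xi_n(t)|\le B .
\end{equation}

Let $Z$ be exponential with mean one. The Wasserstein distance is
\[
d_W(Y,Y')=\sup_h|\E h(Y)-\E h(Y')|,
\]
where $h$ ranges over the $1$-Lipschitz functions. It is at most $\E|Y-Y'|$ under any coupling, it scales linearly, and convergence in $d_W$ implies convergence in distribution.

\section{Main Results}
We begin with the reduction to the first moment, which needs no assumption on the routing.

\begin{lemma}\label{lem:1}
Under any policy, every steady state with $\E\Tb<\infty$ satisfies
\[
\E\Tb-m\;\le\;d_W(\Tb,mZ)\;\le\;\E\Tb-m+4B .
\]
\end{lemma}
\begin{proof}
A maximum principle compares the tail of $\Tb+B$ with an exponential tail; see Appendix~\ref{app:1}.
\end{proof}

To bound $\E\Tb$ we turn to the policies of~\cite{ZS,ZTS}. For $\gamma\in(0,1]$, let
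\[
\cone=\Bigl\{\x\in\mathbb R^N:\ x_n=w_n+\gamma\sum_{j\ne n}w_j\ \text{ for all $n$, for some } w_1,\dots,w_N\ge0\Bigr\}.
\]
This cone is the diagonal ray when $\gamma=1$, and it opens towards the whole orthant as $\gamma\downarrow0$.

\begin{definition}[Flexible class $\Pi_1$]\label{def:pi}
A policy is in $\Pi_1$ with parameters $\gamma,\delta\in(0,1]$ if, whenever $\Q(t)\notin\cone$,
\begin{enumerate}
\item for some $k\in\{2,\dots,N\}$, $\Delta_n(t)\ge0$ when $n<k$ and $\Delta_n(t)\le0$ when $n\ge k$;
\item $\Delta_1(t)\ge\delta$ and $\Delta_N(t)\le-\delta$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:delta}
In~\cite{ZS}, $\gamma$ and $\delta$ are treated as constants. However, $P_N(t)\ge0$ forces $\delta\le S_{max}/\mu_\Sigma$, which is $O(1/N)$ in the many-server regime. We therefore let both parameters depend on $N$, and Theorem~\ref{thm:1} makes only the weaker assumption that they are $\Omega(1/N)$. With identical servers, this covers JSQ and Power-of-$d$ ($d\ge2$ distinct samples), for which $\gamma=1$ and $\delta=1/N$.
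\end{remark}

\begin{lemma}\label{lem:2}
Let the policy be in $\Pi_1$ with parameters $\gamma,\delta$, and suppose that $\epsilon\le\lam\delta/2$. Put
\[
c=\frac{1}{2N+1/\gamma},\qquad
\eta=\frac{\lam\delta}{8B^2},\qquad
K=\frac{1}{c\eta}\log\frac{4}{c\eta^2\epsilon}.
\]
Then every steady state satisfies
\[
\E\Tb\le m+K+B .
\]
If the policy is Markovian, then $\Q(t)$ has exactly one stationary distribution.
\end{lemma}
\begin{proof}
Both claims follow from the drift of one convex function; see Appendix~\ref{app:2}.
\end{proof}

Together, the two lemmas give the theorem.

\begin{theorem}\label{thm:1}
Consider systems indexed by $N$, with $\epsilon=N^{1-\alpha}$ for a fixed $\alpha>1$, $\mu_\Sigma=\Theta(N)$, $A_{max}=O(N)$ and $S_{max}$ fixed. Suppose that each uses a policy in $\Pi_1$, with $\gamma=\Omega(1/N)$ and $\delta=\Omega(1/N)$. Let $\Tb$ be the total queue length in any steady state. (For Markovian policies, one exists for all large $N$.)
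\begin{enumerate}
\item If $\sigma_\Sigma^2=N\sigma_a^2$ and $\nu_\Sigma^2=N\nu_s^2$, then
\[
d_W\Bigl(N^{-\alpha}\,\Tb,\ \frac{\sigma_a^2+\nu_s^2}{2}\,Z\Bigr)=O(N^{3-\alpha}\log N).
\]
In particular, the exponential limit holds for $\alpha>3$.
\item If $\sigma_\Sigma^2=N^2\tilde\sigma_a^2$ and $\nu_\Sigma^2=N^2\tilde\nu_s^2$, then
\[
d_W\Bigl(N^{-\alpha-1}\,\Tb,\ \frac{\tilde\sigma_a^2+\tilde\nu_s^2}{2}\,Z\Bigr)=O(N^{2-\alpha}\log N).
\]
In particular, the exponential limit holds for $\alpha>2$.
\end{enumerate}
Consequently, the rates~\eqref{eq:old} hold for every $r\ge2$.
\end{theorem}

\begin{proof}
Since $\lam\delta=\Omega(1)$ and $\epsilon\to0$, we have $\epsilon\le\lam\delta/2$ for large $N$. Lemmas~\ref{lem:1} and~\ref{lem:2} then give
\begin{equation}\label{eq:main}
d_W(\Tb,mZ)\le K+5B .
\end{equation}
Here $B=O(N)$, $1/c=O(N)$ and $1/\eta=O(N^2)$, so the right side is $O(N^3\log N)$. In the first case $m=N^{\alpha}(\sigma_a^2+\nu_s^2)/2$, and we divide~\eqref{eq:main} by $N^\alpha$. In the second case $m=N^{\alpha+1}(\tilde\sigma_a^2+\tilde\nu_s^2)/2$, and we divide by $N^{\alpha+1}$. The last claim follows from $\log N\le N$.
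\end{proof}

\begin{remark}
The bound~\eqref{eq:main} needs only the hypotheses of Lemma~\ref{lem:2}, so it also covers smaller $\gamma$ and $\delta$. The proof in~\cite{ZS} yields~\eqref{eq:old} with a factor $1/(\gamma\delta)$. Whenever either of those estimates stays bounded, $1/(\gamma\delta)=O(N^{\alpha-3})$. Then $\epsilon\le\lam\delta/2$ for large $N$, and $K+5B=O(N^2\log N/(\gamma\delta))$. This improves both estimates by a factor of order at least $N^2$.
\end{remark}

\section{Conclusion}
With bounded arrivals and service, the Wasserstein error of the exponential approximation equals the error in the mean, up to $4B$, under any routing policy. For the class $\Pi_1$, one convex Lyapunov function bounds the mean. This proves the theorem of Zhou and Shroff and, for $\gamma,\delta=\Omega(1/N)$, extends its two limits to $\alpha>3$ and $\alpha>2$.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:1}}\label{app:1}
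\begin{proof}
For the lower bound, take $h(x)=x$. If $m\le2B$, the upper bound follows from $d_W(\Tb,mZ)\le\E\Tb+m$. So let $m>2B$ and $\theta=1/(m-B)$. Then $0<\theta B<1$ and $\theta m=1+\theta B$. The inequality $e^u\ge1+u+u^2/2+u^3/6$ holds for all real $u$, so~\eqref{eq:X} gives
\begin{equation}\label{eq:mgf}
\E e^{\theta X}-1
\ge-\theta\epsilon+\frac{\theta^2}{2}\Bigl(1-\frac{\theta B}{3}\Bigr)\E X^2
\ge\theta\epsilon\Bigl[(1+\theta B)\Bigl(1-\frac{\theta B}{3}\Bigr)-1\Bigr]>0 .
\end{equation}

We claim that
\[
D(x)=e^{-\theta x}-\Prob(\Tb+B>x)
\]
is nonpositive for all integers $x\ge0$. For $x<B$ this holds because the probability is one. The total queue length one slot later has the law of $\Tb$ and is at least $\Tb+X$. Hence $\Prob(\Tb+B>x)\ge\Prob(\Tb+B>x-X)$. As $X$ is independent of $\Tb$, this and~\eqref{eq:mgf} give
\[
D(x)<\E D(x-X)\qquad\text{for all integers }x\ge B,
\]
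where $x-X$ is again a nonnegative integer. So $D$ has no maximum at any $x\ge B$. But $D(x)\to0$ as $x\to\infty$, so if $D$ were positive somewhere it would have such a maximum. This proves the claim.

Since $\Tb+B$ is an integer, the claim gives $\Prob(\Tb+B>x)\ge e^{-\theta\lfloor x\rfloor}\ge e^{-\theta x}$ for all real $x\ge0$. Under the quantile coupling, $G=\Tb+B-(m-B)Z$ is therefore nonnegative, and
\[
\E|\Tb-mZ|=\E|G-B-BZ|\le\E G+2B=\E\Tb-m+4B .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:2}}\label{app:2}
\begin{proof}
We have $cN\le\frac12$, $\epsilon\le\lam\le B$ and $\eta B\le\frac18$; in particular $K>0$. For $\x\in\mathbb R^N$, let $T(\x)=\sum_nx_n$ and
\begin{equation}\label{eq:V}
V(\x)=\bigl(T(\x)-K\bigr)^2+\epsilon\,\Phi(\x),\qquad
\Phi(\x)=\sum_{n=1}^Ne^{\eta(cT(\x)-x_n)} .
\end{equation}
The function $V$ is nonnegative and convex on $\mathbb R^N$. We drop the time index, and write $\Q^+=\Q(t+1)$ and $\E_t=\E[\,\cdot\mid\mathcal F_t]$.

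\medskip
\noindent\emph{Step 1: unused service does not increase $V$.}
Let $\x\ge0$ have $x_n=0$, and write $T=T(\x)$. Then $c\Phi(\x)\le cNe^{c\eta T}\le\frac12e^{c\eta T}$. With $u=c\eta(T-K)$, the definition of $K$ gives
\begin{align*}
\partial_nV(\x)&=2(T-K)+\epsilon\eta\bigl(c\Phi(\x)-e^{c\eta T}\bigr)\\
&\le2(T-K)-\frac{\epsilon\eta}{2}e^{c\eta T}
=\frac{2}{c\eta}(u-e^u)<0 .
\end{align*}
By~\eqref{eq:dyn}, $U_n>0$ only when $Q_n^+=0$. Convexity now yields
\begin{equation}\label{eq:reflect}
V(\Q+\bxi)=V(\Q^+-\U)\ge V(\Q^+)-\sum_nU_n\,\partial_nV(\Q^+)\ge V(\Q^+).
\end{equation}

\medskip
\noindent\emph{Step 2: $\E_t\Phi(\Q+\bxi)\le\Phi(\Q)+1$.}
Label the servers by rank, and put
\[
y_n=e^{\eta(cT(\Q)-Q_n)},\qquad z_n=cX-\xi_n .
\]
Then $\Phi(\Q+\bxi)=\sum_ny_ne^{\eta z_n}$ and $y_1\ge\dots\ge y_N$. By~\eqref{eq:X}, $\sum_n|z_n|\le2B$, so $|\eta z_n|\le1$. Also,
\[
\E_tz_n=-c\epsilon-\lam P_n+\mu_n\le-\lam\Delta_n+\epsilon\mu_n/\mu_\Sigma .
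\]
Using $e^v\le1+v+v^2$ for $|v|\le1$, and then $\epsilon+4\eta B^2\le\lam\delta$, we get
\begin{align*}
\E_t\Phi(\Q+\bxi)-\Phi(\Q)
&\le-\eta\lam\sum_n\Delta_ny_n+\eta(\epsilon+4\eta B^2)\,y_1\\
&\le\eta\lam\Bigl[\delta y_1-\sum_n\Delta_ny_n\Bigr].
\end{align*}
Since $\eta\lam\le\frac18$, it suffices to show that the bracket is at most $2$.

If $\Q\in\cone$, let $W$ be the sum of its weights $w_n$. Then
\[
cT(\Q)=c\bigl(1+(N-1)\gamma\bigr)W\le\gamma W\le Q_n ,
\]
so $y_n\le1$ for every $n$. As $-\Delta_n\le\mu_n/\mu_\Sigma$, the bracket is at most $\delta+1\le2$.

If $\Q\notin\cone$, take $k$ from Definition~\ref{def:pi}. Every product $\Delta_n(y_n-y_k)$ is nonnegative. Keeping only $n=1$ and $n=N$ gives
\[
\sum_n\Delta_ny_n=\sum_n\Delta_n(y_n-y_k)\ge\delta(y_1-y_N).
\]
So the bracket is at most $\delta y_N$, and $y_N\le1$ because $Q_N\ge T(\Q)/N\ge cT(\Q)$.

\medskip
\noindent\emph{Step 3: the drift inequality.}
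We have $T(\Q+\bxi)=T(\Q)+X$. Hence~\eqref{eq:reflect}, \eqref{eq:X} and Step~2 give
\begin{equation}\label{eq:drift}
\E_tV(\Q^+)-V(\Q)\le-2\epsilon\bigl(T(\Q)-K\bigr)+2\epsilon m+\epsilon^2+\epsilon\le g(\Q),
\end{equation}
where $g(\Q)=2\epsilon\bigl(m+K+B-T(\Q)\bigr)$.

In a steady state, $\Q$ and $\Q^+$ have the same law. We truncate $V$ at a level $R>0$, so that its integrability is not needed. Conditional Jensen's inequality and~\eqref{eq:drift} give
\begin{align*}
0&=\E\bigl[\min(V(\Q^+),R)-\min(V(\Q),R)\bigr]\\
&\le\E\bigl[\min(V(\Q)+g(\Q),R)-\min(V(\Q),R)\bigr].
\end{align*}
The last integrand is at most $2\epsilon(m+K+B)$ and tends to $g(\Q)$ as $R\to\infty$. Fatou's lemma gives $\E g(\Q)\ge0$, that is, $\E\Tb\le m+K+B$.

Finally, let the policy be Markovian. The empty state can be reached from every state, because $\Prob(A_\Sigma=0)>0$ and every $\mu_n>0$. So the chain has a single closed communicating class. Foster's criterion~\cite{F} says that an irreducible chain on a countable set is positive recurrent if some nonnegative function has finite drift everywhere and drift at most $-1$ outside a finite set. By~\eqref{eq:drift}, $V$ is such a function on that class. Hence there is exactly one stationary distribution.
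\end{proof}

\end{document}
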